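\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\sub}{\subseteq}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Interval}{\mathrm{Interval}}
\newcommand{\Dominance}{\mathrm{Dominance}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Under ETH, dominance constraints on disjoint labels take almost exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

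\begin{abstract}
Suppose the candidates in a committee election are divided among $p$ disjoint labels, and dominance constraints require some labels to win no fewer seats than others. Finding the best acceptable committee is known to be $\NP$-hard, but the proof leaves room for an algorithm with running time $2^{O(\sqrt p)}$. We show that, unless the Exponential Time Hypothesis (ETH) fails, there is no $\varepsilon>0$ for which time $2^{O(p^{1-\varepsilon})}$ times a polynomial is enough, even for the single non-transferable vote. Time $2^p$ times a polynomial is enough, so this determines the exponent up to a factor of $p^{o(1)}$. The proof is a reduction from satisfiability to densest subgraph that uses an almost linear number of edges. It gives the same lower bound, again under ETH, for balanced biclique on $p$ vertices and for scheduling $p$ unit jobs with precedence constraints.
\end{abstract}

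\section{Introduction}

A quota concerns one group at a time. If every candidate belongs to a single party, and each party is promised a number of seats within a given range, then the acceptable committee with the highest total score is easy to find. A rule that compares groups behaves differently. If the junior partner of a coalition may not outnumber the senior, then seating one popular candidate can oblige us to seat an unpopular one, and that second seat may in turn clear the way for several others.

\citet{Ianovski2019} introduced such \emph{dominance constraints} and proved three things about them. With disjoint labels, the best committee can be found in polynomial time if the constraints are tree-like. If they are not, the problem is $\NP$-hard. And for rules that add up the scores of the candidates, it is fixed-parameter tractable in the number of labels, $p$.

How many labels can we afford? The hardness proof encodes a clique by spending a label on every edge of a dense graph, so $p$ labels represent only about $\sqrt p$ binary decisions. One might hope that this reflects a weakness of the constraints which an algorithm could exploit. Between individual candidates, a dominance constraint can say ``if $a$ then $b$'', but it cannot say ``not both $a$ and $b$''. The only thing that makes candidates compete is the size of the committee, and that is a single number.

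In this paper we show that this one number can enforce $p^{1-o(1)}$ binary decisions at once.

\subsection{Related work}

Committee elections with quotas on labels were studied by \citet{Bredereck2018} and \citet{Celis2018}. The former give a polynomial algorithm for additive scores and disjoint labels, so the difficulty in our setting is due to the dominance constraints.

The reduction of \citet{Ianovski2019} has a long history. The same incidence structure of vertices and edges establishes the hardness of scheduling unit jobs with precedence constraints \citep{Lenstra1978}, of partially ordered knapsack \citep{JohnsonNiemi1983}, and of balanced biclique \citep{Johnson1987}. Under ETH, it excludes time $2^{o(\sqrt s)}$ for instances with $s$ jobs, items or vertices. \citet{Jansen2016} raised this to $2^{o(\sqrt{s\log s})}$ for the scheduling problem, and related its three-slot case to the biclique problem. We know of no stronger consequence of ETH for these problems. \citet{Nederlof2022} exclude time $2^{o(s)}$ for scheduling, but they do so by assuming that densest subgraph needs exponential time on graphs of bounded degree.

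Our proof draws on the literature on approximation. \citet{Feige2002} saw that if constraints are spread evenly over the variables, then a set containing half of the literals does best by being a truth assignment. His constraints are random, and his assumption concerns the average case. \citet{Khot2006} obtained the even spread from a worst-case assumption, using low-degree polynomials, by a reduction of superpolynomial size. We use the same principle, but only need to separate exact optima, and this lets us keep the instance small. The device of using only those lines whose directions lie in a small-bias set is due to \citet{BenSasson2003}.

\subsection{Our contribution}

We show that under ETH the constrained election problem with $p$ disjoint labels cannot be solved in time
\[
2^{\,p/2^{c\sqrt{\log p\,\log\log p}}}
\]
times a polynomial, where $c$ is an absolute constant. This holds for SNTV, for $k$-Borda with two voters, and for Bloc with one voter. A simple algorithm takes time $2^p$ times a polynomial, so the exponent is $p^{1-o(1)}$. We do not exclude time $2^{o(p)}$.

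The main step is a lower bound of the same form for densest subgraph, in terms of the number of vertices \emph{and edges}. It also raises the exponent under ETH to $s^{1-o(1)}$ for balanced biclique and for precedence constrained scheduling with an unrestricted number of machines.

\section{Preliminaries}

\subsection{Constrained elections}

We follow the model of \citet{Ianovski2019}. There is a set $C$ of $m$ candidates, each voter ranks them, and a committee is a set of $k$ candidates. A \emph{weakly separable} rule awards points for positions in a ranking and orders committees by the total points of their members. \emph{Single non-transferable vote} (SNTV) awards one point for the first position, \emph{Bloc} one point for each of the first $k$, and \emph{$k$-Borda} awards $m-j$ points for position $j$.

The \emph{labels} are sets $\lambda_1,\dots,\lambda_p\sub C$. In this paper they are always pairwise disjoint. A committee $X$ satisfies
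\begin{itemize}
\item $\Interval(l,u,\lambda_i)$ if $l\leq|X\cap\lambda_i|\leq u$;
\item $\Dominance(\lambda_i,\lambda_j)$ if $|X\cap\lambda_i|\geq|X\cap\lambda_j|$. When this constraint is present we say that $\lambda_i$ \emph{dominates} $\lambda_j$.
\end{itemize}
It is \emph{acceptable} if it satisfies every constraint of the instance.

\begin{definition}
Let $\succeq$ be a weak order on sets of candidates. The \emph{constrained winner election} problem asks for an acceptable committee that is best under $\succeq$. The \emph{constrained winner existence} problem asks whether some acceptable committee is at least as good as a given reference committee, which need not itself be acceptable.
\end{definition}

The order satisfies \emph{fixed-cardinality responsiveness} if $X\succeq Y$ implies $X\cup Z\succeq Y\cup Z$ whenever $|X|=|Y|$ and $Z$ is disjoint from both. The order given by a weakly separable rule has this property.

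\subsection{Exponential time}

The notation $O^*$ hides factors polynomial in the length of the input. Logarithms are binary, and we write
\[
\mu(x)=\sqrt{\log x\,\log\log x}.
\]
Note that $2^{c\mu(x)}=x^{o(1)}$ for every constant $c$.

ETH states that for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O^*(2^{\varepsilon n})$. Call a CNF formula \emph{sparse} if every clause consists of one, two or three literals on distinct variables, and every variable occurs in at most three clauses. By the sparsification lemma \citep{Impagliazzo2001}, ETH excludes an algorithm for 3-SAT that is subexponential in the number of clauses. Giving each occurrence its own variable, and tying the copies together with a cycle of implications \citep{Tovey1984}, yields the form we use: \emph{under ETH, satisfiability of sparse formulas on $n$ variables cannot be decided in time $2^{o(n)}$.}

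The following upper bound is the one against which our result should be measured.

\begin{proposition}\label{prop:upper}
Suppose the labels are disjoint, and $\succeq$ satisfies fixed-cardinality responsiveness and is computable in polynomial time. Then the constrained winner election problem can be solved in time $O^*(2^p)$.
\end{proposition}
\begin{proof}
Put any unlabelled candidates in one more label. Sort each $\lambda_i$ as $c_{i,1},c_{i,2},\dots$ from best to worst, comparing singletons. Let $l_i\geq 0$ and $u_i\leq|\lambda_i|$ be the tightest bounds on its number of seats. We may assume $l_i\leq u_i$, or nothing is acceptable.

For $1\leq j\leq m$, a \emph{$j$-slice} is a set $\set{c_{i,j}:i\in I}$, where $I$ contains every $i$ with $l_i\geq j$, contains no $i$ with $u_i<j$, and contains $i$ whenever it contains some $i'$ such that $\lambda_i$ dominates $\lambda_{i'}$. A union of slices, one for each $j$, satisfies all the constraints, as we see by summing over $j$.

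Conversely, suppose an acceptable committee takes $n_i$ candidates from $\lambda_i$. Exchanging them one at a time for the first $n_i$ candidates of $\lambda_i$ does not make it worse, and the result is the union of the slices given by $I_j=\set{i:n_i\geq j}$. It is therefore enough to find the best union of slices of size $k$.

Let $M[j,k']$ be the best union of size $k'$ of slices for $1,\dots,j$, if there is one, with $M[0,0]=\emptyset$. Slices for different $j$ are disjoint. By responsiveness we can thus take $M[j,k']$ to be the best of the sets $M[j-1,k'-|Y|]\cup Y$, where $Y$ ranges over the at most $2^{p+1}$ $j$-slices. The answer is $M[m,k]$.
\end{proof}

\section{Disjoint labels and dense subgraphs}

Our main result is that Proposition~\ref{prop:upper} has nearly the right exponent.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that, unless ETH fails, the constrained winner existence problem with $p$ disjoint labels cannot be solved in time $O^*\big(2^{p/2^{c\mu(p)}}\big)$. This holds for each of the following rules:
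\begin{enumerate}
\item SNTV;
\item $k$-Borda with two voters;
\item Bloc with one voter.
\end{enumerate}
It holds even if there are $O(p)$ candidates, no label is dominated by more than two others, and no label both dominates and is dominated.
\end{theorem}

The bound extends to the election problem, since we can compare a best committee with the reference committee. We derive it from a statement about graphs.

\begin{definition}
An instance of \emph{densest subgraph} is a simple graph $G=(\CV,\CE)$ with integers $\kappa\leq|\CV|$ and $\ell$. The question is whether some $\kappa$ vertices span at least $\ell$ edges. The \emph{size} of the instance is $s=|\CV|+|\CE|$.
\end{definition}

\begin{theorem}\label{thm:graph}
There is a deterministic polynomial time reduction that turns a sparse formula on $n\geq16$ variables into an instance of densest subgraph of size
\[
n\leq s\leq n\cdot2^{O(\mu(n))}
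\]
and maximum degree $2^{O(\mu(n))}$, whose answer is ``YES'' if and only if the formula is satisfiable.
\end{theorem}

We prove this in the next section. Given it, the passage from graphs to elections is essentially that of \citet{Ianovski2019}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the instance $(G,\kappa,\ell)$ of Theorem~\ref{thm:graph}. We may assume $1\leq\ell\leq|\CE|$, as otherwise the answer is immediate. The candidates are the vertices and the edges, each with a label of its own. The label of an edge is dominated by the labels of its two ends. Let $k=\kappa+\ell$, and let the reference committee consist of any $\kappa$ vertices and any $\ell$ edges.

An acceptable committee with at least $\ell$ edges has at most $\kappa$ vertices, and these span its edges. Conversely, $\kappa$ vertices and $\ell$ edges spanned by them form an acceptable committee. So it remains to choose the voters so that committees are compared by the number of their edges.

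For SNTV, give every edge one voter who ranks it first. For $k$-Borda, let both voters rank $\CE$ above $\CV$, and let them use opposite orders within each of the two sets. All edges then have one score, and all vertices another, lower one.

For Bloc, let the voter rank $\CE$ first. If $|\CE|\leq k$, insert $k-|\CE|$ new candidates directly after $\CE$, in a label with the interval $[0,0]$. If $|\CE|=k+r$ with $r>0$, add $r$ new candidates at the bottom, in a label with the interval $[r,r]$; put them in the reference committee and raise $k$ by $r$. In both cases the score of an acceptable committee, or of the reference committee, is its number of edges.

In every case $n\leq p\leq n2^{c_0\mu(n)}$ for a constant $c_0$. Let $c=c_0+1$. As $\mu$ is increasing,
\[
p/2^{c\mu(p)}\leq n/2^{\mu(n)}=o(n).
\]
An algorithm with the stated running time would therefore contradict ETH.
\end{proof}

The classical reductions of \citet{Johnson1987} and \citet{Lenstra1978} carry the bound to two other problems.

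\begin{corollary}
There is a constant $c$ such that, unless ETH fails, none of the following can be done in time $O^*\big(2^{s/2^{c\mu(s)}}\big)$:
\begin{enumerate}
\item solving densest subgraph on instances of size $s$;
\item deciding whether a bipartite graph on $s$ vertices contains $K_{t,t}$, for a given $t$;
\item deciding whether $s$ unit jobs with precedence constraints can be completed in three time slots on a given number of identical machines.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:graph} by the calculation above. For the others we give reductions from densest subgraph with $\Theta(|\CV|+|\CE|)$ vertices or jobs, again assuming $1\leq\ell\leq|\CE|$.

Join $e\in\CE$ to $v\in\CV$ whenever $v$ is not an end of $e$. The answer is ``YES'' exactly when this bipartite graph has a biclique with $\ell$ members of $\CE$ and $|\CV|-\kappa$ members of $\CV$. To make the two numbers equal, pad the side with the smaller one by vertices adjacent to the whole of the other side.

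For scheduling, take a job for every vertex and edge, each edge being preceded by its ends, and take $M=|\CV|+|\CE|+1$ machines. Add three non-empty groups of jobs, each wholly preceding the next, of sizes $M-\kappa$, $M-(|\CV|-\kappa)-\ell$ and $M-(|\CE|-\ell)$. In a schedule with three slots, the first holds no edge and at most $\kappa$ vertices, and the last holds at most $|\CE|-\ell$ edges. So at least $\ell$ edges are in the second slot, and their ends are in the first. Conversely, given $\kappa$ vertices spanning $\ell$ edges, schedule those vertices first, then those edges with the remaining vertices, then the remaining edges.
\end{proof}

\section{Few edges and parity checks}

We would like a vertex for each literal, and a reward for each satisfied clause. The obstacle is that choosing half of the literals is not the same as choosing an assignment.

\begin{example}
The formula $(x)\wedge(\neg x)$ over the variables $x,y$ is unsatisfiable. Yet $\set{x,\neg x}$ contains exactly half of the four literals, and collects the reward of both clauses.
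\end{example}

The usual remedy is to join every two literals of different variables, which takes quadratically many edges. If we keep only the edges of an expander, the penalty for inconsistency is lost in the error term. We will restore it by encoding the assignment so that it satisfies a great many parity checks. A convex reward can test a parity, and an inconsistent choice cannot pass all the tests.

The proof of Theorem~\ref{thm:graph} has three steps. We construct the code, then use it to define an objective function on sets of literals, and finally realise this function by a graph. Fix a sparse formula $\varphi$ on $n\geq16$ variables. Let
\[
d=\Big\lceil\sqrt{\log n/\log\log n}\,\Big\rceil,
\]
let $q$ be the least power of two with $q\geq2dn^{1/d}$, and put $N=q^d$ and $\eta=1/(2q^3)$. Then $q\geq4$ and $d\leq q/2$. Since $q\leq4dn^{1/d}$, we have
\begin{equation}\label{eq:size}
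q=2^{O(\mu(n))},\qquad n\leq N\leq(4d)^dn=n\cdot2^{O(\mu(n))}.
\end{equation}
All the objects below have size $q^{O(1)}N$, with an absolute constant in the exponent.

\subsection{The code}

The coordinates of the code are the $N$ points of $\FF_q^d$, and its checks are lines. Their directions come from the powering construction of \citet{Alon1992}. Lists may contain repetitions, which are counted.

\begin{lemma}\label{lem:directions}
We can construct a list $T$ of non-zero vectors in $\FF_q^d$, with $q^8/2\leq|T|\leq q^8$, such that every $\delta:\FF_q^d\to\mathbb{R}$ satisfies
\[
\sum_{v\in T}\sum_{x\in\FF_q^d}\sum_{\alpha\in\FF_q\setminus\set0}\delta(x)\delta(x+\alpha v)
\;\leq\;q|T|\Big(\eta\sum_x\delta(x)^2+\frac1N\Big(\sum_x\delta(x)\Big)^2\Big).
\]
\end{lemma}
\begin{proof}
Let $\Tr:\FF_{q^4}\to\FF_q$ be the trace. For every pair $y,z\in\FF_{q^4}$ take the vector
\[
v=\big(\Tr(z),\Tr(zy),\dots,\Tr(zy^{d-1})\big).
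\]
For non-zero $\xi\in\FF_q^d$ we have $\xi\cdot v=\Tr(zP(y))$, where $P$ is a non-zero polynomial of degree less than $d$. If $P(y)\neq0$, this vanishes for a fraction $1/q$ of the $z$. So the fraction of our vectors with $\xi\cdot v=0$ is at most $1/q+d/q^4\leq1/q+\eta$. Deleting the zero vectors cannot increase this fraction. Let $T$ be what remains. It includes all the vectors with $\Tr(z)\neq0$, which gives the bound on $|T|$.

The left side of the inequality is the quadratic form of a Cayley multigraph on $\FF_q^d$. The additive characters are an orthogonal basis of eigenvectors, and the character indexed by $\xi$ has eigenvalue
\[
q\,|\set{v\in T:\xi\cdot v=0}|-|T|.
\]
This is at most $q\eta|T|$ when $\xi\neq0$, and at most $q|T|$ for the constant character.
\end{proof}

Every $v\in T$ partitions $\FF_q^d$ into $N/q$ parallel lines. Let $\CL$ be the resulting list of $|T|N/q$ lines. Fix a base point on each, so that a line is a tuple $\mathbf{x}=(x_\alpha)_{\alpha\in\FF_q}$ with $x_\alpha=x_0+\alpha v$. A function $f:\FF_q^d\to\set{0,1}$ is a \emph{codeword} if it has an even number of ones on every line of $\CL$. With all directions allowed, this would be the lifted parity check code of \citet{Guo2013}.

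\begin{lemma}\label{lem:code}
We can find $n$ points of $\FF_q^d$ such that every assignment of bits to these points extends to a codeword.
\end{lemma}
\begin{proof}
The codewords are the kernel over $\FF_2$ of the incidence matrix of lines and points. Rank does not change under field extension, so we may compute the dimension of the kernel over $\FF_q$ instead.

We have $\sum_{\alpha\in\FF_q}\alpha^j=0$ for $0\leq j\leq q-2$. Hence a polynomial of total degree at most $q-2$ sums to zero on every line. This applies to the monomials with all exponents at most $(q-2)/d$. They are linearly independent as functions, and there are at least $(q/2d)^d\geq n$ of them. So the code has dimension at least $n$. Gaussian elimination finds a generator matrix and $n$ independent columns of it, and these are the points we want.
\end{proof}

We identify these $n$ points with the variables of $\varphi$.

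\subsection{The objective function}

The \emph{literals} are the members of $L=\FF_q^d\times\set{0,1}$. We read $(x,1)$ as ``$x$ is true'' and $(x,0)$ as ``$x$ is false''.

A \emph{pattern} is a function $\tau:\FF_q\to\FF_2$, and $|\tau|$ is its number of ones. Let $\CP$ be the list of the $2q(q+1)$ patterns $h+e$, where $h$ ranges over the $2q$ $\FF_2$-affine functions, and $e$ is either zero or the indicator $e_\alpha$ of one element $\alpha\in\FF_q$. For $\alpha\neq\beta$ the pair $(h(\alpha),h(\beta))$ is uniform on $\FF_2^2$. The values of a random member of $\CP$ are therefore uniform and pairwise independent.

For a set $S\sub L$, a line $\mathbf{x}$ and a pattern $\tau$, let
\[
t_S(\mathbf{x},\tau)=|\set{\alpha:(x_\alpha,\tau(\alpha))\in S}|.
\]
Define
\[
g_\tau(t)=\begin{cases}
(t-q/2)^2,&t\equiv|\tau|\pmod 2,\\
(t-q/2)^2-1,&\text{else.}
\end{cases}
\]
We say that $S$ \emph{fails} the test $(\mathbf{x},\tau)$ if $t_S(\mathbf{x},\tau)\not\equiv|\tau|\pmod2$.

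For a clause $K$ of $\varphi$, regard each satisfying assignment to the variables of $K$ as a set of at most three literals, and let $r_K(S)$ be the number of these sets contained in $S$. The objective function and its target value are
\begin{align*}
\Phi(S)&=\sum_{\mathbf{x}\in\CL}\sum_{\tau\in\CP}g_\tau\big(t_S(\mathbf{x},\tau)\big)+\sum_Kr_K(S),\\
\Phi^*&=\frac{q(q+1)}2\,|T|N+|\varphi|,
\end{align*}
where $|\varphi|\leq3n$ is the number of clauses.

\begin{lemma}\label{lem:key}
If $\varphi$ is satisfiable, there is an $S$ with $|S|=N$ and $\Phi(S)=\Phi^*$. If there is an $S$ with $\big||S|-N\big|\leq\eta N$ and $\Phi(S)\geq\Phi^*$, then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Fix $S$. Let $\sigma(u)$ be $1$ for a literal $u\in S$ and $-1$ for any other, and let
\[
\delta(x)=\frac{\sigma(x,0)+\sigma(x,1)}2.
\]
Thus $\delta(x)$ is $1$, $0$ or $-1$ as $S$ holds two, one or none of the literals of $x$. Let $U$ be the set of points with $\delta(x)\neq0$. Then $\sum_x\delta(x)^2=|U|$ and $\sum_x\delta(x)=|S|-N$.

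We have $2t_S(\mathbf{x},\tau)-q=\sum_\alpha\sigma(x_\alpha,\tau(\alpha))$. By pairwise independence,
\[
\sum_{\tau\in\CP}\big(t_S(\mathbf{x},\tau)-q/2\big)^2=\frac{q(q+1)}2\Big(q+\sum_{\alpha\neq\beta}\delta(x_\alpha)\delta(x_\beta)\Big),
\]
where the last sum is over ordered pairs. Let $R$ be the left side of the inequality in Lemma~\ref{lem:directions}, and let $F$ be the number of tests that $S$ fails. Summing over $\CL$ gives
\begin{equation}\label{eq:identity}
\Phi(S)-\Phi^*=\frac{q(q+1)}2R-F+\sum_K\big(r_K(S)-1\big).
\end{equation}

Suppose $\varphi$ is satisfiable. Extend a satisfying assignment to a codeword $f$, and let $S=\set{(x,f(x)):x\in\FF_q^d}$. Then $|S|=N$, $R=0$, and $r_K(S)=1$ for every clause. On any line $f$ has an even number of ones, so the number of places where it differs from $\tau$ has the parity of $|\tau|$. As $q$ is even, so does the number of places where they agree, which is $t_S(\mathbf{x},\tau)$. Hence $F=0$ and $\Phi(S)=\Phi^*$.

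Now suppose $\big||S|-N\big|\leq\eta N$. We bound the three terms of \eqref{eq:identity} in turn.

First, $|\sum_x\delta(x)|$ is at most $\eta N$ and also at most $|U|$, so its square is at most $\eta N|U|$. Lemma~\ref{lem:directions} gives $R\leq2q\eta|T||U|$, and therefore
\[
\frac{q(q+1)}2R\leq q^2(q+1)\eta\,|T||U|\leq|T||U|.
\]

Second, consider a line $\mathbf{x}$ with a point $x_\alpha\in U$. The set $S$ holds both literals of $x_\alpha$ or neither, so $t_S(\mathbf{x},h)=t_S(\mathbf{x},h+e_\alpha)$ for every affine $h$. But $|h|$ and $|h+e_\alpha|$ have different parities, so $S$ fails one of these two tests. It thus fails at least $2q$ tests on this line. For every $v\in T$, at least $|U|/q$ lines of direction $v$ meet $U$. It follows that
\[
F\geq2|T||U|.
\]

Third, $r_K(S)\leq1$ if no variable of $K$ is in $U$, and $r_K(S)\leq7$ in any case. At most $3|U|$ clauses have a variable in $U$, so the last sum in \eqref{eq:identity} is at most $18|U|$.

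Altogether $\Phi(S)-\Phi^*\leq(18-|T|)|U|$. Since $|T|>18$, the inequality $\Phi(S)\geq\Phi^*$ forces $U=\emptyset$. Then $S$ is a truth assignment, $R=0$, and every $r_K(S)$ is at most one. By \eqref{eq:identity} every $r_K(S)$ must equal one, so the assignment satisfies $\varphi$.
\end{proof}

The lemma only asks that $|S|$ be close to $N$. We need this tolerance because the graph will have other vertices besides the literals, and they all count towards $\kappa$.

\subsection{The graph}

We first build a weighted graph. A convex function of a count can be expressed by auxiliary variables with pairwise rewards; this is a standard device in energy minimisation \citep{Kohli2009}.

\begin{lemma}\label{lem:weighted}
We can construct a graph on a vertex set $L\cup A$, with integer weights on the vertices and positive integer weights on the edges, and integers $\theta$ and $1\leq D\leq q^{O(1)}$, with the following properties. Here $Q(X)$ is the total weight of the vertices in $X$ and the edges they span.
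\begin{enumerate}
\item For every $S\sub L$, the maximum of $Q(X)-\theta$ over the sets with $X\cap L=S$ is $\Phi(S)-\Phi^*$.
\item At every vertex, the absolute value of its weight and the weights of its edges sum to at most $D$.
\item $|A|\leq DN$, and $Q(X)-\theta\leq DN$ for every $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second differences $\gamma_j=g_\tau(j+1)-2g_\tau(j)+g_\tau(j-1)$ equal $2\pm2$, so each is $0$ or $4$. For integers $0\leq t\leq q$,
\[
g_\tau(t)=g_\tau(0)+\big(g_\tau(1)-g_\tau(0)\big)t+\sum_{j=1}^{q-1}\gamma_j\max(t-j,0),
\]
and $|g_\tau(1)-g_\tau(0)|\leq q$. Likewise, the indicator of $B\sub S$ is $\max(|S\cap B|-(|B|-1),0)$. So $\Phi(S)-\Phi(\emptyset)$ is a linear function $\sum_{u\in S}w_u$ plus a sum of terms
\[
\gamma\max(|S\cap B|-j,0),\qquad\gamma\in\set{1,4},\quad B\sub L,\quad0\leq j<|B|\leq q.
\]

Give the literal $u$ weight $w_u$. For each of the other terms put a vertex of weight $-\gamma j$ in $A$, and join it to every member of $B$ by an edge of weight $\gamma$. Including this vertex in $X$ contributes $\gamma(|S\cap B|-j)$, whichever other vertices of $A$ are included. The first property follows, with $\theta=\Phi^*-\Phi(\emptyset)$.

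Every point lies on $|T|\leq q^8$ lines and in at most three clauses. Every line has $O(q^2)$ tests, and every test gives fewer than $q$ terms. So the sum in the second property is $O(q^{11})$, and $|A|=O(q^{10}N)$. Finally, $Q(X)-\theta\leq\Phi(X\cap L)\leq|\CL||\CP|q^2/4+21n=O(q^{11}N)$. A constant multiple of $q^{11}$ will serve as $D$.
\end{proof}

It remains to remove the weights.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Add to the weighted graph a set $A'$ of $|A|$ isolated vertices of weight zero. These do not affect $Q$. Let
\[
\rho=(4q^3+1)D,\qquad a=4\rho,\qquad b=4q^3Da.
\]
Replace every vertex of $A\cup A'$ by a \emph{cluster} of $a$ vertices, and every literal by a cluster of $b$ vertices. Arrange each cluster in a cycle, and join two of its vertices if they are at distance at most $\rho$ along it. The cluster is then $2\rho$-regular, so it has $\rho$ edges per vertex.

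A non-empty proper subset $Y$ of a cluster spans at most $\rho|Y|-\rho$ of these edges. To see this, take two consecutive vertices of which just one is in $Y$. They are adjacent and have $2\rho-2$ common neighbours, so at least $2\rho-1$ edges leave $Y$. The number of edges inside $Y$ is then an integer no greater than $\rho|Y|-\rho+1/2$.

Now for a vertex of weight $w$, add $w$ further edges inside its cluster if $w>0$, and delete $|w|$ edges if $w<0$. For an edge of weight $w$, put $w$ distinct edges between the two clusters. All weights are at most $D<\rho$ in absolute value, so there is room to do this in a simple graph. Call the result $G$, and set
\[
\kappa=bN+a|A|,\qquad\ell=\rho\kappa+\theta.
\]
The graph has at least $N$ and at most $q^{O(1)}N$ vertices, and maximum degree at most $2\rho+D=q^{O(1)}$. By \eqref{eq:size} its size and degree are as claimed, and every step of the construction takes time polynomial in $n$.

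Let us verify that the reduction is correct. Suppose $\varphi$ is satisfiable. By Lemmas~\ref{lem:key} and~\ref{lem:weighted} there is an $X\sub L\cup A$ with $|X\cap L|=N$ and $Q(X)=\theta$. Add vertices of $A'$ until $X$ has exactly $|A|$ vertices outside $L$. The clusters of $X$ contain $\kappa$ vertices, and span $\rho\kappa+Q(X)=\ell$ edges.

Conversely, suppose a set $Z$ of $\kappa$ vertices spans at least $\ell$ edges. Let $X$ consist of the vertices whose clusters lie wholly in $Z$, let $S=X\cap L$, and let $r$ be the number of clusters that $Z$ meets but does not contain. The clusters of $X$ span $\rho$ edges per vertex, plus $Q(X)$. If $Z$ meets another cluster in a non-empty set $Y$, then at most $\rho|Y|-\rho+D$ of the edges spanned by $Z$ have an end in $Y$. Hence
\[
\rho\kappa+\theta\leq\rho\kappa+Q(X)-(\rho-D)r.
\]
This has two consequences. One is that $Q(X)\geq\theta$, and so $\Phi(S)\geq\Phi^*$. The other is that
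\[
r\leq\frac{Q(X)-\theta}{\rho-D}\leq\frac{DN}{4q^3D}=\frac{\eta N}2.
\]
Counting the vertices of $Z$, we find
\[
b|S|\;\leq\;bN+a|A|\;\leq\;b(|S|+r)+2a|A|.
\]
Since $a|A|/b\leq\eta N/2$, it follows that $\big||S|-N\big|\leq r+a|A|/b\leq\eta N$. By Lemma~\ref{lem:key}, $\varphi$ is satisfiable.
\end{proof}

\section{Conclusion}

Under ETH, electing a committee with dominance constraints on $p$ disjoint labels takes time $2^{p^{1-o(1)}}$ for SNTV, Bloc and $k$-Borda, while time $O^*(2^p)$ suffices for every polynomial time order that satisfies fixed-cardinality responsiveness. The square root that the clique reduction leaves in the exponent cannot be attained by an algorithm, either for this problem or for balanced biclique and precedence constrained scheduling.

Whether ETH excludes time $2^{o(p)}$ remains open. Our loss comes from the code: its length exceeds $n$ by a factor of up to $(4d)^d$, and the rest of the construction is polynomial in the length $q$ of a check. It would be interesting to know whether there are codes of constant rate, with checks of constant length, that are spread as evenly as Lemma~\ref{lem:directions} requires.

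\end{document}
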